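# What the State Is Worth to an Adversary on a Dirty Paper Arbitrarily Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a jammer gains by knowing the additive state of a dirty paper channel when the users share unlimited randomness. Budkuley, Dey and Prabhakaran showed that it gains nothing under Gaussian noise, a Gaussian state and power constraints. We prove that this characterizes Gaussian noise: for every other noise law of finite variance and all positive powers, knowing the state strictly lowers the capacity at some state variance. We then determine the worst case for every state law. Over all real memoryless additive channels with arbitrary cost functions, the supremum of the capacity loss is exactly $I(S;S-S')$, where $S'$ is an independent copy of the state $S$. For a Gaussian state this is half a bit. A power-limited jammer never gains more than half a bit, whatever the state and noise laws. This value is approached with a Gaussian state, a pulse amplitude input alphabet and a suitable discrete noise.

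## I. Introduction

This paper concerns the value of state knowledge to a jammer. Costa [1], building on Gelfand and Pinsker [2], proved that a Gaussian interference known in advance to the encoder does not reduce the capacity of a Gaussian channel. Budkuley, Dey and Prabhakaran [3], [4] added a power-limited adversary who also knows the interference. They found that the randomized coding capacity of this arbitrarily varying channel (AVC) equals that of the Gaussian AVC without state [5]. In particular, the adversary may as well ignore the state. Our aim is to find how far this conclusion extends.

Several earlier works are close to ours. A state-oblivious jammer is studied in [6], and a capacity formula for finite alphabets with a state-aware jammer is proved in [4]. Without a jammer, dithering extends Costa's result to arbitrary interference [7]. For general noise, achievable rates are given in [8], while Cohen and Zamir [9] constructed a noise that makes dirty paper coding nearly useless. To our knowledge, no earlier work identifies the noise laws for which the jammer can ignore the state, or determines how much it can gain otherwise.

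We first keep the model of [3] and change only the noise law. Every non-Gaussian law of finite variance then gives a counterexample. We next fix the state law and allow any additive noise and any cost functions. The supremum of the jammer's gain turns out to be the entropic Ruzsa distance of the state from itself, a quantity from additive combinatorics [10], [11]. Finally, we give a sharp half-bit bound for power-limited jammers.

Some of our tools are borrowed. The half-bit bound is akin to the bound of Zamir and Erez [12] on the loss from Gaussian inputs, a question that is related to entropic doubling in [13]. Resolving a list with shared randomness appears in [14], and simulating a channel by rejection sampling in [15]. The noise in our examples serves the same purpose as that of [9], although we build it by random hashing.

Section II gives the model and Section III the results, which are proved in Section IV. Section V discusses their scope, and Section VI concludes. The lemmas are proved in the appendix.

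## II. System Model and Problem Description

Logarithms are natural, so half a bit is $\frac12\ln 2$. An *additive AVC* has output
$$\mathbf Y=\mathbf X+\mathbf S+\mathbf J+\mathbf Z\in\mathbb R^n .$$
The state $\mathbf S$ and the noise $\mathbf Z$ are independent, and each has i.i.d. components. The input and the jamming signal must satisfy
$$\sum_{i=1}^n a(X_i)\le nP,\qquad \sum_{i=1}^n b(J_i)\le n\Lambda ,$$
where $a,b:\mathbb R\to[0,\infty]$ are Borel cost functions and both constraints are feasible.

The *quadratic model* has $a(x)=x^2$, $b(j)=j^2$ and $P,\Lambda>0$. A *pulse amplitude (PAM) input* is restricted to a finite arithmetic progression and is otherwise free. We write $\mathcal Q$ for the set of laws $Q$ with $\int b\,dQ\le\Lambda$. It contains the empirical law of every admissible jamming vector.

The encoder and decoder share unlimited randomness $\Omega$, which is hidden from the jammer. The encoder maps $(m,\mathbf S,\Omega)$ to $\mathbf X$, where $m$ is one of $\lceil e^{nR}\rceil$ messages. The decoder sees $(\mathbf Y,\Omega)$. A *state-aware* jammer draws $\mathbf J$ given $(m,\mathbf S)$, and an *oblivious* jammer draws it given $m$ alone.

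A rate $R$ is achievable if the error probability, maximized over messages and jamming strategies, can be made to vanish as $n\to\infty$. The resulting capacities satisfy $C_{\rm aw}\le C_{\rm ob}$. The encoder knows the state in both cases, so their difference measures only the value of the jammer's knowledge.

For a state $S$ with independent copy $S'$, define
$$d(S)=I(S;S-S')\in[0,\infty].$$
This equals $h(S-S')-h(S)$ when these differential entropies are finite, and $H(S-S')-H(S)$ for a discrete state of finite entropy.

## III. The Main Results

Our first result shows that Gaussian noise is indispensable in [3]. A constant counts as Gaussian.

**Theorem 1.** *Consider the quadratic model with $S\sim\mathcal N(0,\sigma_S^2)$. Fix $P,\Lambda>0$ and a noise $Z$ of finite variance.*

*(a) If $Z$ is Gaussian, then $C_{\rm aw}=C_{\rm ob}$ for every $\sigma_S$.*

*(b) If $Z$ is not Gaussian, then for every $\sigma_0>0$ there is a $\sigma_S\in(0,\sigma_0)$ with $C_{\rm aw}<C_{\rm ob}$.*

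Part (a) is the result of [3]. The next theorem gives the exact worst case for each state law.

**Theorem 2.** *Fix any law of $S$ on $\mathbb R$.*

*(a) Every additive AVC with this state satisfies $C_{\rm ob}\le C_{\rm aw}+d(S)$.*

*(b) For every $d'<d(S)$, there are a PAM input, a finite-valued noise and a jammer cost constraint for which $C_{\rm ob}-C_{\rm aw}>d'$.*

The jammer's cost in part (b) is tailored to the state. For the usual power constraint we have the following.

**Theorem 3.** *Let $b(j)=j^2$ and $\Lambda>0$.*

*(a) For every state law, noise law and input constraint, $C_{\rm ob}\le C_{\rm aw}+\frac12\ln2$.*

*(b) If $S\sim\mathcal N(0,\sigma_S^2)$ with $\sigma_S>0$, then for every $\epsilon>0$ there are a PAM input and a finite-valued noise for which*
$$C_{\rm ob}-C_{\rm aw}\ \ge\ \frac12\ln\frac{(\sigma_S+\sqrt\Lambda)^2}{\sigma_S^2+\Lambda}-\epsilon .$$

At $\Lambda=\sigma_S^2$, part (b) shows that the constant in part (a) cannot be improved.

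## IV. Proofs of the Theorems

### A. Some Important Lemmas

The first three lemmas adapt standard arguments to our setting.

**Lemma 4 (Lists).** *Fix either type of jammer. Suppose that rate-$R$ randomized codes have list decoders of size at most $e^{nr}$ whose maximal probability of missing the message vanishes. Then the capacity is at least $R-r$.*

For the next lemma, consider a channel $Y=X+J+N_0$ with i.i.d. noise $N_0$. A *test* consists of a finitely supported law $P_X$ and a measurable function $k(x|y)$ on its support. We require that $k$ be bounded away from zero and that $\sum_xk(x|y)\le1$. The *score* of the test is
$$v(j)=\mathbb E\ln\frac{k(X|X+j+N_0)}{P_X(X)} .$$

**Lemma 5 (Threshold decoding).** *Suppose that a finite convex combination $\bar v$ of scores satisfies $\inf_{Q\in\mathcal Q}\int\bar v\,dQ>R$. Then there are rate-$R$ randomized codes with vanishing maximal error against the oblivious jammer. The letters of each codeword are i.i.d. from the corresponding mixture of input laws.*

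**Lemma 6 (Gelfand–Pinsker bound).** *Let the jammer apply, independently at each time, a kernel $P_{J|S}$ with $\mathbb E\,b(J)<\Lambda$. Suppose that $I(M,\Omega,S_{i+1}^n;Y^i)$ is finite for all codes and all $i$, where $M$ is a uniform message. Then*
$$C_{\rm aw}\le\sup\,[I(U;Y)-I(U;S)].$$
*The supremum is over $(U,X)$ that are conditionally independent of $(J,Z)$ given $S$, with $\mathbb E\,a(X)\le P$ and $I(U;S)<\infty$. If $J$ is independent of $S$, the bound also holds for $C_{\rm ob}$. One may replace $Y$ throughout by any memoryless output that determines it.*

**Lemma 7 (Change of jamming power).** *If $b(j)=j^2$ and $0<\Lambda'<\Lambda$, then*
$$C_{\rm ob}(\Lambda')\le C_{\rm ob}(\Lambda)+\tfrac12\ln(\Lambda/\Lambda').$$

The next two lemmas concern the quadratic model. For $S\sim\mathcal N(0,\sigma^2)$ and a noise $N$ independent of $(U,X,S)$, put
$$\Gamma(N)=\sup I(X;X+N),\qquad \Gamma_\sigma(N)=\sup\,[I(U;X+S+N)-I(U;S)],$$
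where $\mathbb EX^2\le P$ and $I(U;S)<\infty$.

**Lemma 8 (Weak state).** *The minimum $\Gamma^*$ of $\Gamma(J+Z)$, over $J$ independent of $Z$ with $\mathbb EJ^2\le\Lambda$, is attained and finite. For a Gaussian state, $\liminf_{\sigma_S\to0}C_{\rm ob}\ge\Gamma^*$.*

**Lemma 9 (Rigidity).** *Let $N$ have finite variance and $\Gamma(N)<\infty$. Then $N$ has a density with finite entropy. If also $\Gamma_\sigma(N)\ge\Gamma(N)$ for some $\sigma>0$, then $N$ is Gaussian.*

The last lemma turns a gap in an estimation problem into a gap in capacity.

**Lemma 10 (Scrambling noise).** *Fix a state law and a jammer constraint for which $\mathcal Q$ is tight. Let $V$ be a finite-valued real variable independent of $(S,J)$, and let $O=S+J+V$. Suppose that:*

1. *$H(V|O)\ge H_1$ for some kernel $P_{J|S}$ with $\mathbb E\,b(J)<\Lambda$;*
2. *some kernel $r(v|o)$ satisfies $\mathbb E[-\ln r(V|O)]\le H_0$ whenever $J$ is independent of $S$ and has its law in $\mathcal Q$.*

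*Then for every $\epsilon>0$ there are a PAM input and a finite-valued noise with $C_{\rm ob}-C_{\rm aw}\ge H_1-H_0-\epsilon$.*

### B. Proof of Theorem 1

For Gaussian $Z$, Theorem 1 of [3] gives
$$C_{\rm aw}=\frac12\ln\Big(1+\frac P{\Lambda+\operatorname{Var}Z}\Big).$$
Its converse uses an oblivious jammer, so $C_{\rm ob}$ has the same value. If $Z$ is constant, the decoder can add an arbitrarily weak Gaussian noise of its own. This proves (a).

The idea for (b) is that a state-aware jammer can change the amplitude of the state by $\mu$ at a power cost of order $\mu^2$. If this never helps, the capacity cannot depend on that amplitude.

Write $c(\sigma)=C_{\rm ob}(\Lambda,\sigma)$ for state variance $\sigma^2$. Suppose that $C_{\rm aw}(\Lambda,\sigma)=c(\sigma)$ for all $\sigma\in(0,\sigma_0)$. We show that $Z$ is Gaussian.

Let $J^*$ attain the minimum in Lemma 8 and put $N=J^*+Z$. By Lemma 9, $h(N)$ is finite. The mutual informations in Lemma 6 are therefore at most $h(Y^i)-ih(N)<\infty$, and that lemma gives $C_{\rm ob}(\Lambda+\delta,\sigma)\le\Gamma_\sigma(N)$ for every $\delta>0$. Applying Lemma 7 and letting $\delta\to0$, we get
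$$c(\sigma)\le\Gamma_\sigma(N)<\infty. \tag{1}$$

Now take $\sigma,\sigma'\in(0,\sigma_0)$ such that $\mu=\sigma'-\sigma$ satisfies $0<2\mu^2<\Lambda$. We claim that
$$C_{\rm aw}(\Lambda,\sigma)\le C_{\rm ob}(\Lambda-2\mu^2,\sigma'). \tag{2}$$
Let $\mathbf S_*$ and $\mathbf J_*$ be the state and the jamming signal of the channel on the right. Use a code for the channel on the left, giving its encoder $\mathbf S=(\sigma/\sigma')\mathbf S_*$. The output is
$$\mathbf X+\mathbf S+\Big[\frac\mu\sigma\mathbf S+\mathbf J_*\Big]+\mathbf Z .$$
Since $\mathbf J_*$ is independent of $\mathbf S$, we have $\mathbb E\langle\mathbf S,\mathbf J_*\rangle^2\le n\Lambda\sigma^2$. The bracket thus has squared norm at most $n(\Lambda-\mu^2+o(1))$ with probability tending to one, uniformly over strategies. Outside an event of vanishing probability, it is an admissible state-aware jamming signal. This proves (2).

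Our supposition, (2) and Lemma 7 give
$$c(\sigma)\le c(\sigma')+\frac12\ln\frac{\Lambda}{\Lambda-2\mu^2}.$$
Exchanging $\sigma$ and $\sigma'$ shows that $|c(\sigma)-c(\sigma')|=O(\mu^2)$. Hence $c$ has derivative zero and is constant on $(0,\sigma_0)$. By Lemma 8, this constant is at least $\Gamma^*=\Gamma(N)$.

It follows from (1) that $\Gamma_\sigma(N)\ge\Gamma(N)$, so $J^*+Z$ is Gaussian by Lemma 9. Cramér's theorem [16] states that independent summands of a Gaussian variable are Gaussian. Thus $Z$ is Gaussian. ∎

### C. Proof of Theorem 2

For (a), assume $d(S)<\infty$. We take a code that is reliable against the oblivious jammer, called the inner code, and supply it with a fresh state that the jammer does not know.

*Codebook construction:* Let $D=S-S'$. Let $e^{\imath(\mathbf s,\cdot)}$ be the density of the law of $\mathbf D$ given $\mathbf S=\mathbf s$ with respect to $P_D^n$. Fix $r>d(S)$. Independently of the inner code, the users share $L=\lceil ne^{nr}\rceil$ vectors $\mathbf D_1,\dots,\mathbf D_L$, drawn i.i.d. from $P_D^n$.

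*Encoding:* The encoder accepts each $\mathbf D_\ell$ independently with probability $\min\{1,e^{\imath(\mathbf S,\mathbf D_\ell)-nr}\}$. Let $\mathbf D^*$ be the first accepted vector, or $\mathbf D_1$ if there is none. The encoder runs the inner encoder with state $\tilde{\mathbf S}=\mathbf S-\mathbf D^*$.

*Decoding:* The decoder runs the inner decoder on every $\mathbf Y-\mathbf D_\ell$ and lists the results.

*Probability of error analysis:* Put
$$w(\mathbf s)=\int\min\{e^{\imath(\mathbf s,\cdot)},e^{nr}\}\,dP_D^n\le 1 .$$
By the law of large numbers, $\mathbb E\,w(\mathbf S)\ge\mathbb P(\imath(\mathbf S,\mathbf D)\le nr)\to1$.

Given $\mathbf S=\mathbf s$, no vector is accepted with probability at most $e^{-nw(\mathbf s)}$. An accepted vector has density $\min\{e^\imath,e^{nr}\}/w(\mathbf s)$. Its law is therefore within total variation $1-w(\mathbf s)$ of the law of $\mathbf s-\mathbf S'$. Hence $(\mathbf S,\tilde{\mathbf S})$ is within $o(1)$, in total variation, of a pair of independent copies of $\mathbf S$.

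For an exactly independent pair, a signal $\mathbf J$ drawn given $(m,\mathbf S)$ is independent of $\tilde{\mathbf S}$. In that case
$$\mathbf Y-\mathbf D^*=\mathbf X+\tilde{\mathbf S}+\mathbf J+\mathbf Z$$
is the output of the inner code under an oblivious attack. The list thus misses the message with vanishing probability, uniformly over messages and strategies. Lemma 4 and $r\downarrow d(S)$ give (a).

*Tightness:* We build a jamming signal that cancels the state and writes a quantized copy of it on a larger scale. Let $\kappa:\mathbb R\to\{1,\dots,\ell\}$ be Borel, and let $V_0$ be independent and uniform on $\{1,\dots,B\}$. For $t>0$, put
$$J=t\kappa(S)-S,\qquad V=tV_0 .$$
Then $O=t(\kappa(S)+V_0)$, and so
$$H(V|O)=H(\kappa(S))+\ln B-H(\kappa(S)+V_0)\ge H(\kappa(S))-\ln(1+\ell/B). \tag{3}$$

If the same $J$ meets an independent state $S'$, the observation is
$$O'=(S'-S)+t(\kappa(S)+V_0).$$
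As $t\to\infty$, rounding $O'/t$ recovers $\kappa(S)+V_0$ with probability tending to one. Given this sum, $O'$ reveals $S'-S$, and $\kappa(S)$ determines $V$. Fano's inequality gives
$$H(V|O')\le H(\kappa(S)\mid S-S')+o(1). \tag{4}$$

Let $r(v|o)$ be the conditional law of $V$ given $O'$. Choose a Borel function $g\ge0$ with $\mathbb E\,g(J)<1$ and $g(j)\to\infty$ as $|j|\to\infty$. Define
$$b(j)=\mathbb E[-\ln r(V|S+j+V)]+\epsilon g(j),\qquad \Lambda=H(V|O')+\epsilon .$$
Then $\mathbb E\,b(J)<\Lambda$, and the term $\epsilon g$ makes $\mathcal Q$ tight. Lemma 10 applies with $H_1=H(V|O)$ and $H_0=\Lambda$.

By (3) and (4), for large $B$ and $t$ the resulting gap is at least $I(\kappa(S);S-S')-3\epsilon$. The supremum of $I(\kappa(S);S-S')$ over finite-valued $\kappa$ is $d(S)$. This proves (b). ∎

### D. Proof of Theorem 3

For (a), we again take an inner code that is reliable against the oblivious jammer. This time we replace the jamming signal.

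*Codebook construction:* The users share an independent homogeneous Poisson process $\Pi$ on $\mathbb R^n$. Its intensity is such that a ball of radius $\sqrt{n\Lambda}$ holds $n$ points on average. The encoder is the inner encoder.

*Decoding:* The decoder runs the inner decoder on $\mathbf Y-\mathbf D$ for each $\mathbf D\in\Pi$ with $\|\mathbf D\|^2\le(2+\epsilon)n\Lambda$, and lists the results. It returns an empty list if there are more than $n^2(2+\epsilon)^{n/2}$ such points. By Markov's inequality, this has probability at most $1/n$.

*Probability of error analysis:* Let $\mathbf D^*$ be the point of $\Pi$ nearest to $\mathbf J$, and let $\mathbf E=\mathbf J-\mathbf D^*$. The law of $\Pi$ is invariant under translations and rotations. Hence $\mathbf E$ is isotropic, and is independent of $(\mathbf S,\mathbf J,\mathbf Z)$ and the inner code together.

With probability $1-e^{-n}$ we have $\|\mathbf E\|^2\le n\Lambda$. Conditioned on this event, $\mathbb E\langle\mathbf J,\mathbf E\rangle^2\le n\Lambda^2$. Therefore $\|\mathbf D^*\|^2\le(2+\epsilon)n\Lambda$ with probability tending to one. The decoder then tries
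$$\mathbf Y-\mathbf D^*=\mathbf X+\mathbf S+\mathbf E+\mathbf Z,$$
which is an output under an admissible oblivious attack. Lemma 4 and $\epsilon\to0$ give (a).

*Tightness:* We apply Lemma 10 with $V$ uniform on $\{\delta,2\delta,\dots,B\delta\}$. For its first condition, take $J=\gamma S$ with $0<\gamma<\sqrt\Lambda/\sigma_S$. Comparison with the density proportional to $\exp(-\operatorname{dist}(o,[0,B\delta])/\sqrt B)$ gives
$$h(O)\le\ln(B\delta+2\sqrt B)+(1+\gamma)\mathbb E|S|/\sqrt B .$$
Thus, as $B\to\infty$,
$$H(V|O)=\ln B-h(O)+h((1+\gamma)S)\ge\frac12\ln\frac{2\pi e(1+\gamma)^2\sigma_S^2}{\delta^2}-o(1).$$

For the second condition, let $\psi$ be the $\mathcal N(0,\sigma_S^2+\Lambda)$ density and take $r(v|o)$ proportional to $\psi(o-v)$. Since $\psi$ is unimodal, the normalizing sum is at most $1/\delta+\psi(0)$. If $J$ is independent of $S$, then $\mathbb E(S+J)^2\le\sigma_S^2+\Lambda$, so
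$$\mathbb E[-\ln r(V|O)]\le\frac12\ln\frac{2\pi e(\sigma_S^2+\Lambda)}{\delta^2}+\ln(1+\delta\psi(0)).$$
Choosing $\gamma$ close to $\sqrt\Lambda/\sigma_S$, then $\delta$ small, and then $B$ large proves (b). ∎

## V. Discussion

Theorem 2 gives an operational meaning to $d(S)$. Among states with finite variance and finite differential entropy, the entropy power inequality gives $d(S)\ge\frac12\ln2$, with equality only in the Gaussian case. In this class, Gaussian dirt has the smallest worst-case value to a jammer. Some examples follow.

| State law | Supremum of $C_{\rm ob}-C_{\rm aw}$ |
|---|---|
| Gaussian | $1/2$ bit |
| Uniform on an interval | $\frac12\log_2e\approx0.72$ bit |
| Exponential | $1$ bit |
| Uniform on $K$ points whose nonzero differences are distinct | $(1-1/K)\log_2K$ bits |

The last row shows that no universal bound holds for general costs, in contrast with Theorem 3.

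Two questions remain open. Theorem 1 does not give the size of the gap, nor does it assert a gap at every state variance. Also, our sharp examples use a PAM input. In the quadratic model with a Gaussian state, we have shown only that the supremum of the gap is positive and at most half a bit.

## VI. Conclusion

In the model of [3], Gaussian noise is the only finite-variance noise for which the jammer can ignore the state at every state variance. Over all additive AVCs with a given state law, the supremum of the value of the state to the jammer is $I(S;S-S')$. If the state is Gaussian, or if the jammer is power-limited, that value is at most half a bit, and neither bound can be improved.

## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[2] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

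[3] A. J. Budkuley, B. K. Dey, and V. M. Prabhakaran, "Dirty paper arbitrarily varying channel with a state-aware adversary," arXiv:1504.04351, 2015.

[4] A. J. Budkuley, B. K. Dey, and V. M. Prabhakaran, "Communication in the presence of a state-aware adversary," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1509.08299.

[5] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[6] A. D. Sarwate and M. Gastpar, "Relaxing the Gaussian AVC," arXiv:1209.2755, 2012.

[7] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] I. Bergel, D. Yellin, and S. Shamai, "A lower bound on the data rate of dirty paper coding in general noise and interference," arXiv:1507.03804, 2015.

[9] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

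[10] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[11] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[13] L. Gavalakis, I. Kontoyiannis, and M. Madiman, "The entropic doubling constant and robustness of Gaussian codebooks for additive-noise channels," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[14] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," in *Proc. IEEE FOCS*, 2004.

[15] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, 1936.

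[17] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

## Appendix

### A. Proofs of Lemmas 4–7

*Lemma 4.* Let $0<R'<R-r$. Using shared randomness, give each of $\lceil e^{nR'}\rceil$ new messages an independent uniform label from the old message set. Send the label, and decode to the unique new message whose label is listed. The labels of the other messages are independent of the list. Some of them is therefore listed with probability at most $\lceil e^{nR'}\rceil e^{n(r-R)}\to0$. ∎

*Lemma 5.* Choose $\eta>0$ with $\int\bar v\,dQ\ge R+2\eta$ on $\mathcal Q$. At each time, draw a test from the mixture using shared randomness. Then draw the letters of all codewords at that time independently from its input law. Decode to the unique codeword with
$$\sum_i\ln\frac{k_i(x_i|y_i)}{P_{X,i}(x_i)}\ge n(R+\eta).$$
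Fix an admissible $\mathbf j$. For the true codeword, the sum has independent bounded terms and mean $\sum_i\bar v(j_i)\ge n(R+2\eta)$. It passes with probability tending to one, uniformly in $\mathbf j$. For any other codeword, the exponential of the sum has mean at most one, so it passes with probability at most $e^{-n(R+\eta)}$. A union bound finishes the proof. ∎

*Lemma 6.* The memoryless jammer violates its constraint with vanishing probability, so a reliable code is also reliable against it. Put
$$A_i=I(M,\Omega,S_{i+1}^n;Y^i),\qquad U_i=(M,\Omega,S_{i+1}^n,Y^{i-1}).$$
Fano's inequality gives $A_n\ge nR-o(n)$, while $A_0=0$. By the chain rule,
$$\begin{aligned}A_i-A_{i-1}&=I(M,\Omega,S_{i+1}^n;Y_i|Y^{i-1})-I(S_i;Y^{i-1}|M,\Omega,S_{i+1}^n)\\&\le I(U_i;Y_i)-I(U_i;S_i),\end{aligned}$$
where $I(U_i;S_i)\le A_{i-1}<\infty$. Sum over $i$ and include a uniform time index in $U$. The same argument applies to a more informative memoryless output. ∎

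*Lemma 7.* For fixed $\rho>1$, a ball of radius $\rho$ in $\mathbb R^n$ can be covered by $\rho^ne^{o(n)}$ unit balls [17]. Cover the ball of radius $\sqrt{n\Lambda}$ in this way by balls of radius $\sqrt{n\Lambda'}$. Run a decoder designed for $\Lambda'$ on $\mathbf Y-\mathbf c$, for every centre $\mathbf c$. For the centre nearest to $\mathbf J$, the residual $\mathbf J-\mathbf c$ is an oblivious attack of power at most $\Lambda'$. Now apply Lemma 4. ∎

### B. Proof of Lemma 8

Take $N_0=Z$, and consider tests with $\mathbb EX^2<P$ and $k$ continuous in $y$. Their scores are bounded and continuous. For $J\sim Q$,
$$\Gamma(J+Z)=\sup_v\int v\,dQ. \tag{5}$$
Indeed, the mean score of a test never exceeds the mutual information of its input. Conversely, finitely supported inputs with $\mathbb EX^2<P$ approach $\Gamma(J+Z)$, by lower semicontinuity of mutual information. For such an input, approximate the posterior in probability by a continuous kernel, and mix it with a small uniform component. The mean score then approaches the mutual information.

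The set $\mathcal Q$ is convex and weakly compact. By (5), $\Gamma(J+Z)$ is lower semicontinuous on it, so its minimum is attained. Taking $J$ Gaussian shows that $\Gamma^*\le\frac12\ln(1+P/\Lambda)$.

The minimax theorem [18] applies to a separately continuous bilinear function on two convex sets, one of which is compact. It gives
$$\sup_{\bar v}\min_{Q\in\mathcal Q}\int\bar v\,dQ=\Gamma^*,$$
where $\bar v$ ranges over finite convex combinations of scores.

For $R<\Gamma^*$, Lemma 5 now provides a code for the channel without state, with mean letter power $P'<P$. If $\sigma_S^2<P-P'$, send the codeword minus $\mathbf S$. This cancels the state and meets the power constraint with probability tending to one. Send zero when it does not. ∎

### C. Proof of Lemma 9

For a Gaussian input $X$, the information $I(X;X+N)$ is finite. Some translate of the law of $N$ is therefore absolutely continuous with respect to the law of $X+N$, so $N$ has a density $f$. Since $h(X+N)$ is finite and $I(X;X+N)=h(X+N)-h(N)$, the entropy $h(N)$ is finite.

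Assume from now on that $\Gamma_\sigma(N)\ge\Gamma(N)$, and put $Y=X+S+N$.

**Claim 1.** *The supremum defining $\Gamma_\sigma(N)$ is attained.*

*Proof of Claim.* Let $\mu$ be the conditional law of $(S,X)$ given $U$. Let $\mu_S$ and $\mu_+$ be the laws of $S$ and $S+X$ under $\mu$. The objective is
$$h(Y)-\mathbb E\big[h(f*\mu_+)+D(\mu_S\|P_S)\big]. \tag{6}$$
It depends only on the law of the random measure $\mu$. Any law whose mean measure has state marginal $P_S$ and $\mathbb EX^2\le P$ is realized by taking $U=\mu$. These mean measures form a tight and closed family, so the admissible laws of $\mu$ form a weakly compact set. It suffices to show that (6) is upper semicontinuous.

We have $h(Y)=\ln2+\mathbb E|Y|-D(P_Y\|\frac12e^{-|y|})$. Second moments are bounded, so $\mathbb E|Y|$ is continuous. Divergence is lower semicontinuous, so $h(Y)$ is upper semicontinuous.

Next, suppose that $\nu_k\to\nu$ weakly. Then $g*\nu_k\to g*\nu$ in $L^1$ for every $g\in L^1$. With $p_k=f*\nu_k$, write
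$$h(p_k)=\int p_k\ln^+(1/p_k)-\int p_k\ln^+p_k .$$
The first integral is lower semicontinuous by Fatou's lemma. Jensen's inequality gives $0\le p_k\ln^+p_k\le(f\ln^+f)*\nu_k$, and the right side converges in $L^1$. The second integral therefore converges, by generalized dominated convergence.

Thus the bracket in (6) is lower semicontinuous in $\mu$ and bounded below. Its expectation is then lower semicontinuous in the law of $\mu$, which proves the claim.

Fix a maximizer and put $W=X+N$. Then
$$\begin{aligned}I(U;Y)-I(U;S)&=h(W|S)-h(W|U,S)-I(U;S|Y)\\&\le h(W)-h(N)\le\Gamma(N).\end{aligned}$$
By assumption, equality holds throughout. Hence:

- (i) the law $P_X$ attains $\Gamma(N)$;
- (ii) $W$ is independent of $S$;
- (iii) $I(X;W|U,S)=0$, so $X=x_U(S)$ is a function of $(U,S)$, because distinct translates of $f$ differ;
- (iv) $U-Y-S$ is a Markov chain.

Let $q$ be the density of $W$, let $G=\ln q$, and let $L(x)=-\mathbb E\,G(N+x)$.

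**Claim 2.** *There are constants $c_0$ and $\lambda\ge0$ such that*
$$L(x)\le c_0+\lambda x^2\quad\text{for all }x,\qquad\text{with equality }P_X\text{-a.e.} \tag{7}$$
*Moreover, $q>0$ a.e., each $G(N+x)$ is integrable, and $G$ is locally integrable.*

*Proof of Claim.* The capacity $\Gamma(N)$ is finite, concave and nondecreasing as a function of the power. By (i), for some $\lambda\ge0$ the law $P_X$ maximizes $I(X;X+N)-\lambda\mathbb EX^2$ over all inputs of finite power. Call the maximum $c_1$.

Write $f_x=f(\cdot-x)$. The input $(1-\epsilon)P_X+\epsilon\delta_x$ has output density $q_\epsilon=(1-\epsilon)q+\epsilon f_x$. Its mutual information is at least $(1-\epsilon)\Gamma(N)+\epsilon D(f_x\|q_\epsilon)$. Optimality gives $D(f_x\|q_\epsilon)\le c_1+\lambda x^2$. Letting $\epsilon\to0$, we get
$$D(f_x\|q)\le c_1+\lambda x^2 .$$
The two sides have the same mean under $P_X$, so equality holds $P_X$-a.e.

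Finiteness of all these divergences implies $q>0$ a.e. Together with the finiteness of $h(N)$, it also makes $G(N+x)$ integrable, with $L(x)=D(f_x\|q)+h(N)$. This gives (7).

Finally, $G^+\le q$. Integrating (7) over $|x|\le\rho$ shows that $\int G^-(z)\,\mathbb P(|z-N|\le\rho)\,dz$ is finite for every $\rho$. Hence $G$ is locally integrable, which proves the claim.

Let $\phi$, $p$ and $p_u$ be the densities of $S$, of $Y$, and of $Y$ given $U=u$. By (ii) and (iv), for almost every $u$ the conditional density of $(S,Y)$ is
$$p_u(y)\,\phi(s)\,q(y-s)/p(y).$$
Its $S$-marginal is positive a.e. By (iii), the same density is this marginal times $f(y-T(s))$, where $T(s)=s+x_u(s)$.

Thus, for almost every $u$, there are functions $\alpha\ge0$ and $\beta>0$ and a set $\Sigma$ of full Lebesgue measure such that, for each $s\in\Sigma$,
$$f(y-T(s))=\alpha(y)\,\beta(s)\,q(y-s)\quad\text{for a.e. }y, \tag{8}$$
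and equality holds in (7) at $x_u(s)$. Call such a $u$ *good*, and fix one.

**Claim 3.** *The restriction of $T$ to $\Sigma$ extends to a continuous nonconstant function on $\mathbb R$.*

*Proof of Claim.* Take $s,s'\in\Sigma$ and put $\Delta=s-s'$, $x=x_u(s)$ and $x'=x_u(s')$. By (8), the densities $f_{T(s)}$ and $f_{T(s')}$ are positive on the same set, up to a null set. On it their log-ratio is $G(y-s)-G(y-s')$ plus a constant. Pinsker's inequality and (7) give
$$\begin{aligned}\|f_{T(s)}-f_{T(s')}\|_1^2&\le D(f_{T(s)}\|f_{T(s')})+D(f_{T(s')}\|f_{T(s)})\\&=L(x+\Delta)-L(x)+L(x'-\Delta)-L(x')\\&\le2\lambda\,(s-s')\,(T(s)-T(s')).\end{aligned}$$
The function $t\mapsto\|f_t-f\|_1$ is continuous and vanishes only at zero. So $T$ is nondecreasing on $\Sigma$. Letting $s$ and $s'$ approach any point from opposite sides shows that $T$ has no jumps. It therefore extends continuously.

Suppose that $T$ is constant. By (8) and Fubini's theorem, there are distinct $y,y'$ in $\{\alpha>0\}$ for which $q(y-s)/q(y'-s)$ is a.e. constant in $s$. Integrating in $s$ shows that the constant is one. Then $q$ is periodic, which is impossible for a density. This proves the claim.

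We use the continuous versions of $T$ and $x_u$ from now on.

**Claim 4.** *The function $F=\ln f$ is locally integrable, and $T$ is smooth. In the sense of distributions,*
$$T'(s)\,F''(\cdot-x_u(s))=G''\ne0\quad\text{for every }s. \tag{9}$$

*Proof of Claim.* By (8), the set $\{f>0\}$ is invariant, up to null sets, under the shifts $T(s)-T(s')$ with $s,s'\in\Sigma$. By Claim 3, these shifts generate a dense subgroup of $\mathbb R$. Hence $f>0$ a.e.

Fix $s_0\in\Sigma$. Taking logarithms in (8) gives, for $s\in\Sigma$,
$$F(y-T(s))-F(y-T(s_0))=G(y-s)-G(y-s_0)+\gamma(s)\quad\text{for a.e. }y. \tag{10}$$
Translation is continuous with respect to local convergence in measure. So (10) extends to all real $s$, with $\gamma$ continuous.

Choose a compact interval $I$ for which $T(I)$ has positive length. By (10), on each bounded interval the $L^1$ norm of $F(\cdot-t)-F(\cdot-T(s_0))$ is bounded uniformly over $t\in T(I)$. Fubini's theorem shows that $F$ is integrable on $y-T(I)$ for almost every $y$. Hence $F$ is locally integrable.

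Neither $F''$ nor $G''$ is zero, since the exponential of an affine function is not a density. For a smooth compactly supported $\chi$, define the smooth functions
$$\Phi_\chi(t)=\langle F'(\cdot-t),\chi\rangle,\qquad\Psi_\chi(s)=\langle G'(\cdot-s),\chi\rangle .$$
By (10), $\Phi_\chi(T(s))-\Psi_\chi(s)$ is constant in $s$. For each $t$ there is a $\chi$ with $\Phi_\chi'(t)\ne0$, because $F''\ne0$. The inverse function theorem and the continuity of $T$ show that $T$ is smooth. Differentiating in $s$, for arbitrary $\chi$, gives (9) and proves the claim.

We now finish the proof of the lemma. Suppose first that $x_u$ is constant for every good $u$. Then $T'=1$, and by (9) the function $F(\cdot-x)-G$ is affine for $P_X$-almost every $x$. That is,
$$f(z-x)=q(z)\,e^{\theta(x)z+\zeta(x)}\quad\text{for a.e. }z.$$
Averaging over $X$ gives $\mathbb E\,e^{\theta(X)z+\zeta(X)}=1$ for almost every $z$. The left side is strictly convex in $z$ unless $\theta(X)=0$ almost surely. So $f_X=q$ almost surely, and $X$ is constant. This contradicts (i), because any nonconstant input gives positive mutual information.

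Hence $x_u$ is nonconstant for some good $u$, and its range contains an open interval. By (9), $F''(\cdot-x)$ is a nonzero multiple of $G''$ for all $x$ in that interval. Differentiating in $x$ gives $F'''=\theta F''$ for some real $\theta$. Both $F''$ and $G''$ are therefore nonzero multiples of $e^{\theta z}$.

If $\theta\ne0$, then $G(z)$ equals $-c_2e^{\theta z}$ plus an affine function, where $c_2>0$ because $q$ is integrable. Then $L(x)$ grows exponentially in one direction, contradicting (7). So $\theta=0$, the function $F$ is quadratic, and $N$ is Gaussian. ∎

### D. Proof of Lemma 10

Let $V$ take $\ell$ values. Let $\tau$ be an independent random table that assigns to each value $v$ an independent uniform entry $\tau(v)\in\{0,\dots,K_1-1\}$. Number the possible tables by distinct nonnegative integers $\#\tau$. For a spacing $A>0$, define
$$X=A\xi,\quad\xi\in\{1,\dots,K\},\qquad Z=V+A\big(\tau(V)+(K+K_1)\,\#\tau\big).$$
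A fresh pair $(V,\tau)$ is drawn at each channel use. With $\Theta=\xi+\tau(V)$, the output is
$$Y=O+A\big(\Theta+(K+K_1)\,\#\tau\big).$$
Thus $Y$ is a function of $\tilde Y=(O,\tau,\Theta)$. Conversely, rounding and integer division recover $\tilde Y$ from $Y$ whenever $|O|<A/2$.

*Converse for the state-aware jammer:* Use the kernel of condition 1 and reveal $\tilde Y$ to the decoder. The variables $(O^i,\tau^i)$ are independent of $(M,\Omega,S_{i+1}^n)$, and $\Theta$ is finite-valued, so Lemma 6 applies. For any $(U,\xi)$ allowed there, $\tau$ is independent of $(U,\xi,V,O)$. Hence
$$I(U;\tilde Y)\le I(U;O)+\ln(K+K_1)-H(\Theta|U,O,\tau). \tag{11}$$

Condition on $(U,O)$. Let $p$ be the conditional law of $V$, and let $(\xi',V')$ be a conditionally independent copy of $(\xi,V)$. For fixed $(\xi,v)$,
$$\mathbb P\big(\xi'+\tau(V')=\xi+\tau(v)\big)\le p(v)+1/K_1 .$$
Apply Jensen's inequality first to the average over $\tau$ and then to the average over $V$. This gives
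$$H(\Theta|U,O,\tau)\ge\mathbb E\big[-\ln(p(V)+1/K_1)\big]\ge H(V|U,O)-\ln(1+\ell/K_1). \tag{12}$$

Since $U-S-(V,O)$ is a Markov chain,
$$I(U;O)-H(V|U,O)=I(U;V,O)-H(V|O)\le I(U;S)-H_1 .$$
Combining this with (11), (12) and Lemma 6, we obtain
$$C_{\rm aw}\le\ln(K+K_1)+\ln(1+\ell/K_1)-H_1. \tag{13}$$

*Achievability against the oblivious jammer:* Let $\xi$ be uniform and independent of the state. For $0<\eta<1$, put
$$k(\xi|o,\tau,\theta)=\frac\eta K+(1-\eta)\sum_{v:\ \xi+\tau(v)=\theta}r(v|o).$$
This sums to at most one over $\xi$, and $\ln(Kk)$ lies in $[\ln\eta,\ln K]$. At the true input,
$$\ln(Kk)\ge\ln K+\ln(1-\eta)+\ln r(V|O).$$

The decoder evaluates $k$ at the triple recovered from $Y$, and uses $k=1/K$ if that triple is invalid. Condition 2 and Lemma 5, with $N_0=S+Z$, give
$$C_{\rm ob}\ge\ln K+\ln(1-\eta)-H_0-\ln(K/\eta)\,\sup_{Q\in\mathcal Q}\mathbb P(|O|\ge A/2). \tag{14}$$

Choose $\eta$ small, then $K_1$ much larger than $\ell$, and then $K$ much larger than $K_1$. Since $\mathcal Q$ is tight, the last term of (14) vanishes as $A\to\infty$. Subtracting (13) from (14) completes the proof. ∎
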